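# Pointwise Convergence of Nonstationary Algorithms for Convex Submodular Functions and Comparable Markov Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that find a common minimizer of finitely many convex submodular functions on $L^2$ by composing and averaging resolvent steps and short gradient steps. The step sizes, the weights and the order of the steps may change arbitrarily within fixed bounds, provided that every function is used in every iteration. With anchoring coefficients of order $1/n$, the iterates satisfy a maximal inequality and converge almost everywhere to the solution nearest the anchor. For even functions, convergence to a solution needs no anchor. The method also extends Stein's maximal theorem to time-dependent symmetric Markov operators that are uniformly comparable and have spectra bounded away from $-1$. In particular, quasi-periodic products of finitely many conditional expectations converge almost everywhere on $L^p$ for every $p>1$.

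## 1. Introduction

Let $(X,\mu)$ be a $\sigma$-finite measure space and let $H=L^2(\mu)$ be real, with norm $\|\cdot\|$ and pointwise lattice operations $\vee,\wedge$. We write $J^B_\lambda=(I+\lambda B)^{-1}$ for the resolvent of a maximal monotone operator $B$, $F(S)$ for the fixed point set of $S$, and $P_C$ for the metric projection onto $C$.

A function $f:H\to(-\infty,\infty]$ is *submodular* if
$$f(x\vee y)+f(x\wedge y)\le f(x)+f(y),\qquad x,y\in H.\tag{1.1}$$
For proper convex lower semicontinuous $f$, this says that the resolvents of $\partial f$ preserve order [3]. Examples are $p$-Dirichlet energies, total variation, convex integral functionals, and indicators of closed convex sublattices. The last class includes obstacle constraints, monotonicity constraints and measurability constraints.

Our starting point is the following result.

**Theorem 1.1** (see [1]). *Let $C\subset H$ be closed and convex, $A:C\to H$ $\alpha$-inverse strongly monotone, $B$ maximal monotone with domain in $C$, and $S:C\to C$ a $\rho$-strict pseudocontraction. Suppose that $F(S)\cap(A+B)^{-1}0\ne\emptyset$, and fix $\kappa\in(0,1)$ and $\lambda\in(0,2\alpha)$. Then the net*
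$$x_t=\kappa\big(\rho x_t+(1-\rho)Sx_t\big)+(1-\kappa)J_\lambda^B\big((1-t)x_t-\lambda Ax_t\big)\tag{1.2}$$
*converges strongly, as $t\to0+$, to the common solution of minimum norm.*

The limit does not depend on $\kappa$ or $\lambda$, and explicit methods such as that of Takahashi, Takahashi and Toyoda [2] change their parameters at every step. When the unknown is a function, strong convergence does not say that the computed values settle down at any point. We ask whether they do so almost everywhere, however the parameters are changed.

The closest pointwise results concern repetitions of one operator. Stein [4] treated powers of a positive semidefinite symmetric Markov operator. Burkholder and Chow [5] treated two alternating conditional expectations. Delyon and Delyon [6] and Cohen [7] treated periodic products of several, and Cohen, Cuny and Lin [8] treated powers of averages of such products. Rota's theorem [9] allows the operators to vary, but only in palindromic products. A recent extension of Akcoglu's theorem [10] again concerns a single operator.

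For nonlinear order-preserving maps, Krengel [11] showed that Cesàro means can diverge pointwise. Wittmann [12] and Lin and Wittmann [13] obtained positive results for a single positively homogeneous map.

For quasi-periodic products of orthogonal projections, norm convergence is due to Sakai [14]. We know of no earlier pointwise theorem for such products, even of three conditional expectations. If the order is unrestricted, norm convergence itself can fail [15, 16].

We prove maximal inequalities and almost everywhere convergence for nonstationary schemes built from convex submodular functions (Theorems 3.1 and 3.2) and from comparable symmetric Markov operators (Theorem 3.3). Order preservation alone does not suffice (Remark 3.4).

The main step is Proposition 3.5. At each point of $X$ we sort the iterates by size and truncate at the $k$th largest value. De Giorgi's truncation method [17] and Widman's hole-filling argument [18] can then be run with the rank $k$ in place of the radius of a ball. No Sobolev inequality or geometry of $X$ is needed. The subsequent separation into long and short oscillations is standard in ergodic theory [19].

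## 2. Preliminaries

We first recall some standard inequalities.

**Lemma 2.1** (see [20, Chapter 18]). *Let $\varepsilon\ge0$ be convex on a closed affine subspace of $H$, with $L$-Lipschitz gradient there. Then*
$$\varepsilon(y)\ge\varepsilon(v)+\langle\nabla\varepsilon(v),y-v\rangle+\tfrac1{2L}\|\nabla\varepsilon(v)-\nabla\varepsilon(y)\|^2,\qquad \|\nabla\varepsilon(v)\|^2\le2L\varepsilon(v).$$
*Consequently, $\varepsilon(y)\le2\varepsilon(v)+L\|y-v\|^2$.*

**Lemma 2.2.** *(i) If $f$ is proper, convex, lower semicontinuous and submodular, then its envelope $e(x)=\min_v\{f(v)+\|x-v\|^2/(2\delta)\}$ is submodular.*

*(ii) If $e$ is submodular and $\nabla e$ is $(1/\lambda)$-Lipschitz, then $I-\lambda\nabla e$ preserves order.*

*Proof.* Part (i) follows from (1.1) and the inequality
$$\|x\vee x'-v\vee v'\|^2+\|x\wedge x'-v\wedge v'\|^2\le\|x-v\|^2+\|x'-v'\|^2.$$

For (ii), differentiating (1.1) gives $\langle\nabla e(x+h)-\nabla e(x),g\rangle\le0$ whenever $h,g\ge0$ have disjoint supports. Now let $h=\sum h_j$ and $g=\sum g_j$ be simple functions, where $h_j,g_j$ are nonnegative multiples of $1_{X_j}$ and the sets $X_j$ are disjoint. Then
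$$\langle\nabla e(x+h)-\nabla e(x),g_j\rangle\le\langle\nabla e(x+h_j)-\nabla e(x),g_j\rangle\le\lambda^{-1}\langle h_j,g_j\rangle.$$
Sum over $j$ and use density. ∎

The next lemma is a form of Lorentz's rearrangement inequality [21].

**Lemma 2.3.** *Let $e$ be submodular, and let $y_{(1)}\ge\dots\ge y_{(N)}$ be the pointwise decreasing rearrangement of $y_1,\dots,y_N$. Then $\sum e(y_{(j)})\le\sum e(y_j)$.*

*Proof.* Bubble sort produces the rearrangement by a fixed finite sequence of replacements $(y,y')\mapsto(y\vee y',y\wedge y')$. None increases the sum. ∎

Let $\mathcal E:H\to[0,\infty)$ be submodular. A *localization* of $\mathcal E$ is a function $D(y,\Omega)\ge0$ of $y\in H$ and measurable $\Omega\subset X$ with the following properties.

- (D1) $\sum_jD(y,\Omega_j)\le2k\,\mathcal E(y)$ for every finite family with $\sum_j1_{\Omega_j}\le k$, where $k\in\mathbb N$.
- (D2) $D(y',\Omega')\le D(y,\Omega)+\mathcal E(y')-\mathcal E(y)$ whenever $\Omega'\subset\Omega$ and $y'=y$ outside $\Omega$.

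A Markov kernel $T$ is *symmetric* if the measure $\nu_T=\mu(d\omega)T(\omega,d\omega')$ is symmetric. We put $\nabla_{\!*}y=y(\omega')-y(\omega)$ and
$$\mathcal E_T(y)=\langle y-Ty,y\rangle=\tfrac12\int(\nabla_{\!*}y)^2\,d\nu_T.$$
This function is submodular. Let $\chi_\Omega(\omega,\omega')$ be $1$ if $\omega\in\Omega$ or $\omega'\in\Omega$, and $0$ otherwise.

**Lemma 2.4.** *(i) If $\mathcal E=\sum_ie_i$ is a finite sum of nonnegative submodular functions, then*
$$D(y,\Omega)=\sum_i\Big(e_i(y)-\inf_{y+L^2(\Omega)}e_i\Big)$$
*is a localization of $\mathcal E$.*

*(ii) $D(y,\Omega)=\frac12\int\chi_\Omega(\nabla_{\!*}y)^2\,d\nu_T$ is a localization of $\mathcal E_T$.*

*Proof.* (i) Take $y_j\in y+L^2(\Omega_j)$ for $1\le j\le N$. At each point at most $k$ of them differ from $y$, so $y_{(j)}=y$ for $k<j\le N-k$. Lemma 2.3 gives $\sum_je_i(y_j)\ge(N-2k)e_i(y)$, which proves (D1). Property (D2) holds because $y'+L^2(\Omega')\subset y+L^2(\Omega)$.

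(ii) For (D1), use $\sum_j\chi_{\Omega_j}\le2k$. For (D2), note that $\nabla_{\!*}y'=\nabla_{\!*}y$ where $\chi_\Omega=0$. ∎

## 3. Main Results

Fix $\delta\in(0,1/2]$, $r\in\mathbb N$ and $u\in H$. Let $f_1,\dots,f_\ell$ be proper, convex, lower semicontinuous and submodular, and suppose that
$$F=\bigcap_i\operatorname{argmin}f_i\ne\emptyset.$$
Each $f_i$ is declared to be *backward* or *forward*. The following mappings are called *steps*.

- For backward $f_i$: the resolvent $J_\lambda^{\partial f_i}$, with $\delta\le\lambda\le1/\delta$.
- For forward $f_i$: the mapping $I-\lambda\nabla f_i$, where $\delta\le\lambda\le1/\delta$ and $\nabla f_i$ is $(1/\lambda)$-Lipschitz.
- An *anchor step at time $n$*: the mapping $x\mapsto tu+(1-t)x$, with $\delta/n\le t\le\min\{1-\delta,1/(\delta n)\}$.

Given $x_1\in H$, consider the string-averaging scheme (cf. [22])
$$x_{n+1}=T_nx_n,\qquad T_n=\sum_j\pi_{n,j}W_{n,j},\qquad\pi_{n,j}\ge\delta,\quad\sum_j\pi_{n,j}=1.\tag{3.1}$$
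Each string $W_{n,j}$ is a composition of at most $r$ steps, possibly none. We require that **each $f_i$ has a step in each $T_n$**. No relation between $T_n$ and $T_{n+1}$ is assumed.

**Theorem 3.1.** *Suppose that every $T_n$ contains an anchor step, and put $\tilde x=P_Fu$. Then $x_n\to\tilde x$ almost everywhere, and*
$$\Big\|\sup_n|x_n-\tilde x|\Big\|\le C(\delta,r)\max\{\|x_1-\tilde x\|,\|u-\tilde x\|\}.$$

**Theorem 3.2.** *Suppose that no $T_n$ contains an anchor step and that every $f_i$ is even. Then $x_n$ converges almost everywhere to a point of $F$, and $\|\sup_n|x_n|\|\le C(\delta,r)\|x_1\|$.*

In both theorems the proof covers the intermediate points of the strings as well.

**Theorem 3.3.** *Let $\mu$ be a probability measure, and let $Q,T_1,T_2,\dots$ be symmetric Markov kernels. Suppose that, for all $n$ and all $y\in H$,*
$$T_n|y|\le\delta^{-1}Q|y|,\qquad\sum_{j=n}^{n+r-1}\mathcal E_{T_j}(y)\ge\delta\,\mathcal E_Q(y),\qquad\langle T_ny,y\rangle\ge-(1-\delta)\|y\|^2.\tag{3.2}$$
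*Then, for $1<p<\infty$ and $x\in L^p$,*
$$\Big\|\sup_n|T_n\cdots T_1x|\Big\|_p\le C(p,\delta,r)\|x\|_p.$$
*Moreover, $T_n\cdots T_1x$ converges almost everywhere to the conditional expectation of $x$ given the $Q$-invariant sets.*

**Remark 3.4.** Theorem 3.1 fails for general maximal monotone operators with order-preserving resolvents. On the circle let $Vx=x(\cdot+\vartheta)$ with $\vartheta$ irrational. The operators $J_\pm=(I+V^{\pm1})/2$ are positive and firmly nonexpansive, so they are such resolvents. Put $W_n=J_+^2J_-$ if $4^k\le n<2\cdot4^k$ for some $k$, and $W_n=J_+J_-$ otherwise. The iteration $x_1=u$, $x_{n+1}=(u+nW_nx_n)/(n+1)$ gives
$$x_n=\frac1n\sum_{j=1}^nW_{n-1}\cdots W_ju.$$

Let $N=4^k$ with $k\ge1$, and let $n=N+2i$ with $0\le i\le N/2$. For $N/2\le j\le N$, the product $W_{n-1}\cdots W_j$ is the expectation of $V^\xi$, where the random integer $\xi$ has mean $i$ and variance at most $N$. Take a very short arc $I_0$, and let $u$ be the indicator of $\bigcup_{|l|\le2\sqrt N}(I_0+l\vartheta)$. Chebyshev's inequality gives $x_n\ge3/16$ on $I_0-i\vartheta$.

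Thus $\sup_nx_n\ge3/16$ on a set of measure at least $N|I_0|/2$, whereas $\|u\|^2\le5\sqrt N|I_0|$. So the maximal operator is not of weak type $(2,2)$. The maps $u\mapsto x_n$ commute with rotations, and Stein's principle [23] therefore gives $u\in L^2$ with $\sup_n|x_n|=\infty$ almost everywhere.

The proofs of the three theorems rest on the following proposition.

**Proposition 3.5.** *Let $\mathcal E:H\to[0,\infty)$ be submodular, with localization $D$, and let $K\ge1$. Let $x_0,\dots,x_N\in H$, and let $\bar x_n\in H$ satisfy $\bar x_n\ge x_n\vee x_{n+1}$. Suppose that, for $0\le n<N$ and every $y\ge x_0$,*
$$\begin{aligned}&\|(x_{n+1}-y)^+\|^2-\|(x_n-y)^+\|^2\\&\quad+K^{-1}\Big(\|\bar x_n\vee y-x_n\vee y\|^2+[\mathcal E(\bar x_n\vee y)-\mathcal E(y)]^+\Big)\le K\,D(y,\{\bar x_n>y\}).\end{aligned}\tag{3.3}$$
*Then*
$$\Big\|\max_{0\le n<N}\bar x_n-x_0\Big\|^2\le C(K)\,N\,\mathcal E(x_0).\tag{3.4}$$

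*Proof.* Here $C$ depends only on $K$. Let $m_1\ge\dots\ge m_N$ be the pointwise rearrangement of the functions $\bar x_n\vee x_0$, $0\le n<N$. Put $m_k=x_0$ for $k>N$.

Fix $k\ge1$ and write
$$m=m_k,\qquad\Omega_n=\{\bar x_n>m\},\qquad y_n=\bar x_n\vee m,\qquad a_n=[\mathcal E(y_n)-\mathcal E(m)]^+.$$
Each point belongs to fewer than $k$ of the sets $\Omega_n$. Since $x_0\le m$, summing (3.3) with $y=m$ and using (D1) gives
$$\sum_na_n+\sum_n\|y_n-x_n\vee m\|^2\le2K^2k\,\mathcal E(m).\tag{3.5}$$

*Step 1: the energy of the top ranks decays.* The rearrangement of $(y_n)$ is $(m_j\vee m_k)_{j\le N}$. By Lemma 2.3,
$$\sum_{j\le k}\big(\mathcal E(m_j)-\mathcal E(m_k)\big)\le\sum_na_n.$$
Put $G_k=\sum_{j\le k}\mathcal E(m_j)$ and $\gamma=(1+2K^2)^{-1}$. Then (3.5) gives $\gamma G_k\le k\,\mathcal E(m_k)$, that is, $G_{k-1}\le(1-\gamma/k)G_k$. Hence, for $M>N$ and $k\le M$,
$$G_k\le\Big(\frac{k+1}{M+1}\Big)^\gamma G_M,\qquad G_M\le\gamma^{-1}M\,\mathcal E(x_0).\tag{3.6}$$

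*Step 2: this energy controls the gaps between ranks.* For $s<0$ put $y_s=m$, $\Omega_s=\emptyset$ and $a_s=0$. Let $1\le t<N$, $1\le h\le2k$ and $s=t-h$.

Sum (3.3) with $y=y_s$ over $\max\{s,0\}\le n<t$. The initial term vanishes because $x_{\max\{s,0\}}\le y_s$. Also $\{\bar x_n>y_s\}\subset\Omega_n$, and $y_s=m$ outside $\Omega_s$. So (D2) gives
$$\|(x_t-y_{t-h})^+\|^2\le K\sum_{n=\max\{s,0\}}^{t-1}\big(a_s+D(m,\Omega_s\cup\Omega_n)\big).$$
For each fixed value of $d=n-s\in[0,h)$, the sets $\Omega_s\cup\Omega_{s+d}$ cover each point at most $2k$ times. Summing over $t$ and using (D1) and (3.5), we obtain
$$\sum_t\|(x_t-y_{t-h})^+\|^2\le Chk\,\mathcal E(m).$$

For each $t$ and each point of $X$, we have $y_{t-h}=m$ at that point for at least $k$ of the $2k$ values of $h$. Summing over $h$ therefore gives $\sum_t\|(x_t-m)^+\|^2\le Ck^2\mathcal E(m)$. By (3.5), the same bound holds for $\sum_n\|(\bar x_n-m)^+\|^2$.

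If $j\le k$, then at each point where $m_j>m_k$ at least $j$ of the $\bar x_n$ are not smaller than $m_j$. Thus
$$j\,\|m_j-m_k\|^2\le Ck^2\,\mathcal E(m_k),\qquad j\le k.\tag{3.7}$$

*Step 3: summation.* Let $L$ be the least integer with $2^L>N$, and put $M=2^{L+1}-1\le4N$. For $0\le l\le L$, choose $k_l\in[2^l,2^{l+1})$ minimizing $\mathcal E(m_{k_l})$. By (3.6),
$$2^l\mathcal E(m_{k_l})\le G_{2^{l+1}-1}\le C2^{-\gamma(L-l)}N\mathcal E(x_0).$$
Hence (3.7) gives $\|m_{k_{l-1}}-m_{k_l}\|^2\le C2^{-\gamma(L-l)}N\mathcal E(x_0)$. Since $m_{k_0}=\max_n\bar x_n$ and $m_{k_L}=x_0$, the triangle inequality proves (3.4). ∎

We now prepare the scheme (3.1). From here on, $c$ and $C$ are positive constants depending only on $\delta$ and $r$, and also on $p$ in the proof of Theorem 3.3. We normalize $\min f_i=0$. In Theorem 3.1 we translate so that $u=0$.

Let $e_i=f_i$ if $f_i$ is forward, and let $e_i$ be the envelope in Lemma 2.2 if $f_i$ is backward. Each $e_i$ is nonnegative, convex and submodular, with $(1/\delta)$-Lipschitz gradient. Put $E=\sum_ie_i$, so that $F=\{E=0\}$.

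If $z''=J_\lambda^{\partial f_i}z$, put $g=(z-z'')/\lambda$ and $z'=z''+\delta g$. Then $\nabla e_i(z')=g$, $z'=z-(\lambda-\delta)g$ and $z''=z'-\delta g$. So each step consists of at most two *moves* $z\to z'$ of the following types:

- (a) $z'=z-\lambda\nabla e_i(z)$, where $\delta\le\lambda\le1/\delta$ and $\nabla e_i$ is $(1/\lambda)$-Lipschitz;
- (b) $z'=z-\lambda\nabla e_i(z')$, where $0\le\lambda\le1/\delta$;
- (c) $z'=z-\tau z'$, where $\delta/n\le\tau\le1/(\delta^2n)$.

Each $T_n$ has at most $2r/\delta$ moves, including one of type (a) for every $i$. The *nodes* of time $n$ are $x_n$ and the results of these moves. Their pointwise maximum $\bar x_n$ satisfies $\bar x_n\ge x_n\vee x_{n+1}$.

Fix $n$ and $y\in H$. We treat two cases together.

- In the *plain case*, $\hat z=z$ and $\Omega=X$.
- In the *truncated case*, $\hat z=z\vee y$ and $\Omega=\{\bar x_n>y\}$.

In both cases $\hat z$ belongs to $V=y+L^2(\Omega)$ for every node $z$. On $V$ define $\varepsilon_i=e_i-\inf_Ve_i$ and $\varepsilon=\sum_i\varepsilon_i$. In the plain case, $\varepsilon=E$. Let $\Sigma$ be the sum of $\|\hat z'-\hat z\|^2$ over all moves of time $n$.

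**Proposition 3.6.** *In both cases,*
$$\|\hat x_{n+1}-y\|^2-\|\hat x_n-y\|^2+c\big(\Sigma+\varepsilon(\hat x_n)\big)\le C\varepsilon(y)-2\sum_{\rm(c)}\pi\tau\langle\hat z',\hat z'-y\rangle.\tag{3.8}$$
*The sum runs over the moves of type (c), and $\pi$ is the weight of the string containing the move.*

*Proof.* For one move put
$$\Delta=\|\hat z'-y\|^2-\|\hat z-y\|^2+\tfrac18\|\hat z'-\hat z\|^2.$$
In both cases,
$$\Delta\le2\langle\hat z'-\hat z,\hat z'-y\rangle\le2\langle z'-z,\hat z'-y\rangle.$$
For type (c) this gives $\Delta\le-2\tau\langle\hat z',\hat z'-y\rangle$.

For type (b) we have $\langle\nabla e_i(z'),\hat z'-y\rangle\ge e_i(\hat z')-e_i(y)$. In the plain case this is convexity. In the truncated case the left side is at least $e_i(z')-e_i(z'\wedge y)$, and (1.1) applies. Hence $\Delta\le2\lambda\varepsilon_i(y)$.

For type (a), put $g=\nabla\varepsilon_i(\hat z)=1_\Omega\nabla e_i(\hat z)$ and $v=\hat z-\lambda g$. In the plain case $\hat z'=v$. In the truncated case, Lemma 2.2 gives $\hat z'\le v$ on $\{z'>y\}$. In either case $\langle\hat z'-v,\hat z'-y\rangle\le0$, so
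$$\|\hat z'-y\|^2+\|\hat z'-v\|^2\le\|v-y\|^2.$$
Lemma 2.1 and the inequality $\|g-g_0\|^2\ge\frac12\|g\|^2-\|g_0\|^2$, with $g_0=\nabla\varepsilon_i(y)$, give
$$\langle g,\hat z-y\rangle\ge\varepsilon_i(\hat z)-2\varepsilon_i(y)+\tfrac\lambda4\|g\|^2\ge\tfrac12\varepsilon_i(\hat z)-2\varepsilon_i(y)+\tfrac\lambda2\|g\|^2.$$
Thus $\|v-y\|^2\le\|\hat z-y\|^2-\lambda\varepsilon_i(\hat z)+4\lambda\varepsilon_i(y)$. Also $\|\hat z'-\hat z\|^2\le2\|\hat z'-v\|^2+4\lambda\varepsilon_i(\hat z)$. Therefore
$$\Delta\le-\tfrac\lambda2\varepsilon_i(\hat z)+4\lambda\varepsilon_i(y).$$

Sum these bounds along each string and average, using the convexity of $z\mapsto\|\hat z-y\|^2$. Every node satisfies $\|\hat z-\hat x_n\|^2\le C\Sigma$, so Lemma 2.1 gives $\varepsilon_i(\hat x_n)\le2\varepsilon_i(\hat z)+C\Sigma$. Since every $i$ has a move of type (a), (3.8) follows. ∎

Put $q=\frac12\|\cdot\|^2$, $\Phi_s=q+sE$ and $\varphi(s)=\min\Phi_s$ for $s>0$.

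**Proposition 3.7.** *There is $\eta_0=\eta_0(\delta,r)\in(0,1]$ with the following property. Let $0<\eta\le\eta_0$ and $2^k\le n'<n''\le2^{k+2}$. Let $o$ be the pointwise maximum of $|z-x_{n'}|$ over all nodes $z$ of times $n'\le n<n''$. Under the assumptions of Theorem 3.1,*
$$\|o\|^2\le C\big(\Phi_{\eta2^k}(x_{n'})-\varphi(\eta2^k)+2^kE(x_{n'})\big).$$
*Under those of Theorem 3.2, $\|o\|^2\le C2^kE(x_{n'})$.*

*Proof.* We use the truncated case of (3.8). Every node satisfies $\|\bar x_n\vee y-\hat z\|^2\le C\Sigma$, and
$$[E(\bar x_n\vee y)-E(y)]^+\le\varepsilon(\bar x_n\vee y)\le2\varepsilon(\hat x_n)+C\Sigma.$$
Without anchor steps, (3.8) therefore implies (3.3) for $\mathcal E=E$, with the localization $D(y,\Omega)=\varepsilon(y)$ of Lemma 2.4(i).

With anchor steps, introduce
$$e_0=2^{-k}\big(\Phi_{\eta2^k}-\varphi(\eta2^k)\big),\qquad\varepsilon_0=e_0-\inf_Ve_0.$$
The function $e_0$ is nonnegative, convex and submodular, with $C$-Lipschitz gradient. For a move of type (c),
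$$\langle\hat z',\hat z'-y\rangle\ge q(\hat z')-q(y)\ge2^k\big(\varepsilon_0(\hat z')-\varepsilon_0(y)-\eta\,\varepsilon(\hat z')\big).$$
Here $c\le2^k\pi\tau\le C$ and $\varepsilon(\hat z')\le2\varepsilon(\hat x_n)+C\Sigma$. For small $\eta_0$, the terms containing $\eta$ are absorbed by the left side of (3.8). There is at least one move of type (c), and $\varepsilon_0(\bar x_n\vee y)\le2\varepsilon_0(\hat z')+C\Sigma$. We obtain (3.3) for $\mathcal E=e_0+E$, with $D(y,\Omega)=\varepsilon_0(y)+\varepsilon(y)$.

In both situations, Proposition 3.5 bounds the maximum of $z-x_{n'}$. For the maximum of $x_{n'}-z$, apply the same argument to $-x_n$ and the functions $f_i(-\,\cdot)$. ∎

Below, $I_k$ denotes the set of integers in $[2^k,2^{k+1})$.

**Proof of Theorem 3.1.** Put $R=\max\{\|x_1-\tilde x\|,\|\tilde x\|\}$. Moves of types (a) and (b) are nonexpansive and fix $\tilde x$, while moves of type (c) take a convex combination with $0$. Hence all nodes lie within $R$ of $\tilde x$.

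Let $u_s$ minimize $\Phi_s$. Then $\|u_s\|\le R$, and strong convexity gives
$$\tfrac12\|v-u_s\|^2\le\Phi_s(v)-\varphi(s),\qquad v\in H.\tag{3.9}$$
Since $E(u_s)\le q(\tilde x)/s$, every weak cluster point of $u_s$ as $s\to\infty$ belongs to $F$. Hence $\varphi(s)\uparrow q(\tilde x)$.

Use the plain case of (3.8) with $\|y\|\le R$, and put $\theta_n=\sum_{\rm(c)}\pi\tau\in[c/n,C/n]$. We have
$$2\langle z',z'-y\rangle\ge\|x_n-y\|^2+2q(x_n)-2q(y)-CR\sqrt\Sigma.$$
Young's inequality absorbs the last term. Consequently, there are powers of two $\eta\le\eta_0$ and $\Lambda\ge1$, depending only on $\delta$ and $r$, such that for $n\in I_k$,
$$\|x_{n+1}-y\|^2\le e^{-\theta_n}\|x_n-y\|^2+2\theta_n\big(\Phi_{\Lambda2^k}(y)-\Phi_{2\eta2^k}(x_n)+C2^{-k}R^2\big).$$
Take $y=y_k:=u_{\Lambda2^k}$, and define
$$b_n=\Phi_{2\eta2^k}(x_n)-\varphi(\eta2^k)\ge0,\qquad\gamma_k=\varphi(\Lambda2^k)-\varphi(\eta2^k)+C2^{-k}R^2.$$
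Telescoping gives $\sum_k\gamma_k\le CR^2$, and the preceding inequality becomes
$$\|x_{n+1}-y_k\|^2\le e^{-\theta_n}\|x_n-y_k\|^2+2\theta_n(\gamma_k-b_n).\tag{3.10}$$

Put $\rho_k=\|x_{2^k}-y_k\|$. Since $c\le\sum_{I_k}\theta_n\le C$, we get
$$\rho_{k+1}\le e^{-c}\rho_k+C\sqrt{\gamma_k}+\|y_{k+1}-y_k\|.$$
By (3.9), $\|y_{k+1}-y_k\|^2\le2\big(\varphi(\Lambda2^{k+1})-\varphi(\Lambda2^k)\big)$. It follows that $\sum_k\rho_k^2\le CR^2$.

Summing (3.10) over $I_k$ now provides $n_k\in I_k$ such that $\beta_k:=b_{n_k}\le C(\rho_k^2+\gamma_k)$. In particular, $\sum_k\beta_k\le CR^2$.

Write $z_k=x_{n_k}$. By Proposition 3.7, the oscillation $o_k$ between times $n_k$ and $n_{k+1}$ satisfies $\|o_k\|^2\le C\beta_k$. Thus
$$\Big\|\sup_{j\ge k}o_j\Big\|^2\le C\sum_{j\ge k}\beta_j.\tag{3.11}$$

It remains to control the $z_k$. Put $\Psi_k=\Phi_{\eta2^k}$ and $v_k=\max_{k\le j\le M}z_j$. We have $\Psi_k(z_k)\le\min\Psi_k+\beta_k$. Submodularity gives, for $k<M$,
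$$\Psi_k(v_k)\le\Psi_k(z_k)+\Psi_k(v_{k+1})-\Psi_k(z_k\wedge v_{k+1})\le\beta_k+\Psi_{k+1}(v_{k+1}).$$
Hence $\Psi_k(v_k)\le q(\tilde x)+\sum_{j\ge k}\beta_j$. Applying (3.9) to $v_k$ and to $\tilde x$ yields
$$\|v_k-\tilde x\|^2\le8\Big(q(\tilde x)-\varphi(\eta2^k)+\sum_{j\ge k}\beta_j\Big).$$
The same estimate holds for $\min_{k\le j\le M}z_j$.

Let $M\to\infty$ and use (3.11). The norm of $\sup_{n\ge n_k}|x_n-\tilde x|$ is at most $CR$ and tends to zero as $k\to\infty$. Since $n_0=1$, both assertions follow. ∎

**Proof of Theorem 3.2.** The plain case of (3.8) gives
$$\|x_{n+1}-y\|^2+cE(x_n)\le\|x_n-y\|^2+CE(y).\tag{3.12}$$
Taking $y=0$ shows that $\|x_n\|$ is nonincreasing and that $\sum_nE(x_n)\le C\|x_1\|^2$.

Choose $n_k\in I_k$ minimizing $E(x_{n_k})$, and put $z_k=x_{n_k}$ and $\beta_k=2^kE(z_k)$. Then $\sum_k\beta_k\le C\|x_1\|^2$, and (3.11) holds by Proposition 3.7.

Sum (3.12), with $-y$ in place of $y$, over $n_k\le n<n_{k+1}$. Since $E$ is even, the parallelogram law gives
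$$\|y-z_k\|^2\le\|y-z_{k+1}\|^2+2\big(\|z_k\|^2-\|z_{k+1}\|^2\big)+C2^kE(y).$$
Let $v_k=\max_{k\le j\le M}z_j$ and take $y=v_{k+1}$. We have $\|v_k-z_k\|\le\|v_{k+1}-z_k\|$ and, by (1.1), $E(v_{k+1})\le\sum_{j>k}2^{-j}\beta_j$. Summation gives
$$\|v_k-z_k\|^2\le2\big(\|z_k\|^2-\lim_n\|x_n\|^2\big)+C\sum_{j>k}\beta_j.$$

The same holds for minima. Together with (3.11), this shows that the norm of $\sup_{n\ge n_k}|x_n-z_k|$ is at most $C\|x_1\|$ and tends to zero. Thus $x_n$ converges almost everywhere and in norm. The limit belongs to $F$ because $E(z_k)\to0$. ∎

**Proof of Theorem 3.3.** For $p>2$, the maximal inequality follows from the case $p=2$ by Jensen's inequality. So let $1<p\le2$ and $x\ge0$. Put
$$x_1=x,\qquad x_{j+1}=T_jx_j,\qquad w_j=x_j^{p/2},\qquad s=2/p.$$
Then $w_{j+1}=(T_jw_j^s)^{1/s}$. Let $\mathcal E=\mathcal E_Q$, with the localization $D$ of Lemma 2.4(ii). The first condition in (3.2) gives $\nu_{T_j}\le\delta^{-1}\nu_Q$.

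*Step 1: one application of $T_j$.* Let $0\le y\in H$, $h_j=(w_j-y)^+$ and $\Omega\supset\{w_j\vee w_{j+1}>y\}$. We claim that
$$\|h_{j+1}\|^2+c\big(\|h_{j+1}-h_j\|^2+\mathcal E_{T_j}(h_j)\big)\le\|h_j\|^2+CD(y,\Omega).\tag{3.13}$$
Write $T=T_j$ and $h=h_j$, and set
$$a^2=\mathcal E_T(h),\qquad b^2=\int\chi_\Omega(\nabla_{\!*}y)^2d\nu_T\le CD(y,\Omega),$$
$$\zeta(\omega,\omega')=h(\omega')+\chi_\Omega\nabla_{\!*}y,\qquad\xi(\omega)=\|\zeta(\omega,\cdot)\|_{L^s(T(\omega,\cdot))}.$$
For $\omega\in\Omega$ we have $w_j(\omega')\le y(\omega)+\zeta(\omega,\omega')$, and $h_{j+1}$ vanishes outside $\Omega$. Minkowski's inequality therefore gives $0\le h_{j+1}\le\xi$. Hence
$$\|h_{j+1}\|^2+\|\xi-h_{j+1}\|^2\le\|\xi\|^2.\tag{3.14}$$
The symmetry of $\nu_T$ gives
$$\int\zeta^2d\nu_T=\|h\|^2+\int\chi_\Omega\nabla_{\!*}h\,\nabla_{\!*}y\,d\nu_T+b^2\le\|h\|^2+\sqrt2\,ab+b^2.$$

On any probability space, Hölder's inequality and the weighted arithmetic–geometric mean inequality give
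$$\|\zeta\|_s^2\le(p-1)\|\zeta\|_1^2+(2-p)\|\zeta\|_2^2.$$
Applied to $T(\omega,\cdot)$, this shows that $\|\xi\|^2\le\int\zeta^2d\nu_T-(p-1)\sigma^2$. Here $\sigma$ is the distance in $L^2(\nu_T)$ from $|\zeta|$ to the functions of $\omega$ alone.

Since $\big||\zeta|-h(\omega')\big|\le|\chi_\Omega\nabla_{\!*}y|$, the last condition in (3.2) gives
$$\sigma+b\ge(\|h\|^2-\|Th\|^2)^{1/2}\ge\sqrt\delta\,a.$$
Thus $\|\xi\|^2\le\|h\|^2-ca^2+Cb^2$. Finally, Minkowski's inequality gives $\|\xi-h\|\le\sqrt2\,a+b$. These estimates and (3.14) prove (3.13).

*Step 2: short oscillations.* Group the indices into blocks of length $r$, putting
$$W_n=w_{(n-1)r+1},\qquad\bar W_n=\max_{(n-1)r+1\le j\le nr+1}w_j.$$
Take $\Omega=\{\bar W_n>y\}$ and $\bar h=(\bar W_n-y)^+$. Let $\Sigma=\sum\|h_{j+1}-h_j\|^2$, the sum being over the block. Then $\|\bar h-h_j\|^2\le C\Sigma$, and (3.2) gives
$$\mathcal E(\bar h)\le C\Big(\sum_j\mathcal E_{T_j}(h_j)+\Sigma\Big).$$
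Moreover, $\mathcal E(y+\bar h)-\mathcal E(y)\le2\mathcal E(\bar h)+D(y,\Omega)$. Summing (3.13) over the block thus proves (3.3) for $W_n$ and $\bar W_n$.

With $y=0$, the same estimates give $\sum_n\mathcal E(W_n)\le C\|x\|_p^p$. Choose $n_k\in I_k$ minimizing $\mathcal E(W_{n_k})$. Put $\beta_k=2^k\mathcal E(W_{n_k})$, $j_k=(n_k-1)r+1$ and $z_k=x_{j_k}$. Proposition 3.5 yields
$$\Big\|\max_{j_k\le j\le j_{k+1}}w_j-w_{j_k}\Big\|^2\le C\beta_k,\qquad\sum_k\beta_k\le C\|x\|_p^p.\tag{3.15}$$

*Step 3: long oscillations.* We use a function of the type introduced by Burkholder for Doob's inequality [24]. For $a,b\ge0$ put
$$\psi(a,b)=(a\vee b)^{p-1}\big(pa-(p-1)(a\vee b)\big),\qquad\mathcal B(a,b)=a^p-\psi(a,b).$$
The function $\psi$ is convex in $a$, and
$$0\le\partial_b\partial_a\psi=p(p-1)b^{p-2}1_{\{a<b\}}\le p(p-1)(ab)^{p/2-1}.$$
Apply Jensen's inequality, symmetrize, and integrate this mixed derivative over a rectangle. For $0\le v\in L^p$ we obtain
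$$\begin{aligned}\int\big(\psi(x_{j+1},v)-\psi(x_j,v)\big)d\mu&\le\int\big(\psi(x_j(\omega'),v(\omega))-\psi(x_j(\omega),v(\omega))\big)d\nu_{T_j}\\&\le\int|\nabla_{\!*}w_j|\,|\nabla_{\!*}v^{p/2}|\,d\nu_{T_j}\le\mathcal E_{T_j}(w_j)+\mathcal E_{T_j}(v^{p/2}).\end{aligned}$$
Together with (3.13) for $y=0$, this gives
$$\int\mathcal B(x_j,v)\,d\mu\le\int\mathcal B(x_{j+1},v)\,d\mu+C\big(\|x_j\|_p^p-\|x_{j+1}\|_p^p+\mathcal E(v^{p/2})\big).$$

Let $v_k=\max_{k\le i\le M}z_i$. Then $\mathcal B(z_k,v_k)=\mathcal B(z_k,v_{k+1})$ for $k<M$, and $\mathcal B(z_M,v_M)=0$. Also $\mathcal E(v_{k+1}^{p/2})\le\sum_{i>k}2^{-i}\beta_i$. Sum the last display with $v=v_{k+1}$ over $j_k\le j<j_{k+1}$, and then over $k$. The result is
$$\int\mathcal B(z_k,v_k)\,d\mu\le C\Big(\|z_k\|_p^p-\lim_j\|x_j\|_p^p+\sum_{i>k}\beta_i\Big).\tag{3.16}$$
Since $\mathcal B(a,b)\ge cb^p-Ca^p$ for $a\le b$, estimates (3.15) and (3.16) prove the maximal inequality.

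*Step 4: convergence.* For $p=2$ and $a\le b$ we have $\mathcal B(a,b)=(b-a)^2$. For bounded $x$, apply (3.15) and (3.16) to $\|x\|_\infty\pm x$, for which the times $j_k$ can be chosen to be the same. This gives $\|\sup_{j\ge j_k}|x_j-z_k|\|\to0$. So $x_j$ converges almost everywhere and in norm, and its limit has zero energy, that is, it is $Q$-invariant.

Every $Q$-invariant function in $H$ is fixed by every $T_j$. Hence the limit is the orthogonal projection of $x$ onto these functions, which is the stated conditional expectation. Density and the maximal inequality extend the result to $L^p$. ∎

## 4. Applications

We first return to the problem of Theorem 1.1. We consider the explicit form of (1.2) and the scheme of [2], with a relaxation of $S$.

**Corollary 4.1.** *Let $h,f,g$ be proper, convex, lower semicontinuous and submodular on $H$, with $h$ and $f$ differentiable. Suppose that $S=I-\nabla h$ is a $\rho$-strict pseudocontraction, $A=\nabla f$ is $\alpha$-inverse strongly monotone, $B=\partial g$, and $\Gamma=F(S)\cap(A+B)^{-1}0\neq\emptyset$. Put $S_n=(1-\gamma_n)I+\gamma_nS$, and take any parameters satisfying*
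$$\delta\le\kappa_n\le1-\delta,\qquad\delta\le\gamma_n\le\frac{1-\rho}2,\qquad\delta\le\lambda_n\le(1-t_n)\alpha,\qquad\frac\delta n\le t_n\le\frac1{\delta n}.$$
*Then the sequence*
$$x_{n+1}=\kappa_nS_nx_n+(1-\kappa_n)J_{\lambda_n}^B\big((1-t_n)x_n-\lambda_nAx_n\big)\tag{4.1}$$
*converges almost everywhere to $P_\Gamma0$, and the sequence*
$$x_{n+1}=\kappa_nx_n+(1-\kappa_n)S_n\big(t_nu+(1-t_n)J_{\lambda_n}^B(x_n-\lambda_nAx_n)\big)\tag{4.2}$$
*converges almost everywhere to $P_\Gamma u$. In both cases $\sup_n|x_n|\in L^2$.*

*Proof.* Fix $z\in\Gamma$ and put
$$f_1=h,\qquad f_2=f-\langle Az,\cdot\rangle,\qquad f_3=g+\langle Az,\cdot\rangle.$$
These functions are submodular and are all minimized at $z$. Their common minimizers are therefore exactly the points of $\Gamma$. The gradients of $f_1$ and $f_2$ are Lipschitz, with constants $2/(1-\rho)$ and $1/\alpha$. Finally, for $0\le t<1$,
$$J_\lambda^B\big((1-t)x-\lambda Ax\big)=J_\lambda^{\partial f_3}\Big((1-t)\big(x-\tfrac\lambda{1-t}\nabla f_2(x)\big)\Big).$$
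After decreasing $\delta$, both schemes have the form (3.1), and Theorem 3.1 applies. ∎

Call a sequence $i(n)\in\{1,\dots,\ell\}$ *quasi-periodic* if, for some $r$, every index occurs among any $r$ consecutive terms.

**Corollary 4.2.** *Let $C_1,\dots,C_\ell$ be closed convex sublattices of $H$ with nonempty intersection $F$, and let $i(n)$ be quasi-periodic. Then*
$$x_{n+1}=\frac1{n+1}u+\frac n{n+1}P_{C_{i(n)}}x_n$$
*converges almost everywhere to $P_Fu$.*

*Proof.* Take the indicators of the $C_i$, and group $r$ consecutive iterations into one string. Theorem 3.1 applies, including at the intermediate points. ∎

**Corollary 4.3.** *Let $P_1,\dots,P_\ell$ be conditional expectations on a standard probability space, and let $i(n)$ be quasi-periodic. For $1<p<\infty$ and $x\in L^p$,*
$$\Big\|\sup_n|P_{i(n)}\cdots P_{i(1)}x|\Big\|_p\le C(p,r)\|x\|_p.$$
*The products converge almost everywhere to the conditional expectation of $x$ given the intersection of the completed $\sigma$-algebras.*

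*Proof.* Apply Theorem 3.3 with $T_n=P_{i(n)}$ and $Q=\ell^{-1}\sum_iP_i$, noting that $\ell\le r$. ∎

This result fails for $p=1$, by Ornstein's example [25]. It also fails without a restriction on the order [15, 16].

**Corollary 4.4.** *Let $Q$ be a symmetric Markov kernel on a probability space, and let $a_n(\omega,\omega')$ be any symmetric measurable functions with values in $[\delta,1-\delta]$. Define*
$$T_nx(\omega)=x(\omega)+\int a_n(\omega,\omega')\big(x(\omega')-x(\omega)\big)\,Q(\omega,d\omega').$$
*Then the conclusions of Theorem 3.3 hold for every $1<p<\infty$.*

*Proof.* Conditions (3.2) hold with $r=1$ and $(I+Q)/2$ in place of $Q$. ∎

Our proofs do not cover forward steps with $\alpha<\lambda<2\alpha$, which need not preserve order. They also do not cover anchoring coefficients that decay more slowly than $1/n$.
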